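# THE LIMITS OF PRECONDITIONING IN ITERATIVE LAVRENTIEV REGULARIZATION

Claude

*Autonomous unpublished manuscript*

**Abstract.**

One Lanczos decomposition of a symmetric positive semidefinite matrix $H$ yields approximate Lavrentiev solutions for all values of the regularization parameter. A preconditioner speeds up the computation for any single value. We determine to what extent these two advantages can be combined. Cost is the number of products with $H$, in exact arithmetic and in the worst case over matrices of all orders. Work with the preconditioner is free.

When solutions are required for an interval of parameter values, no adaptive or randomized algorithm has a smaller asymptotic convergence factor than the unpreconditioned Lanczos method. This holds for every positive bound on the relative error of the preconditioner. For small tolerances we also find the minimal number of products up to absolute constants. Among deterministic algorithms, Gauss quadrature has the optimal convergence factor for the discrepancy function, and preconditioning can at most halve the asymptotic cost of applying an inverse fractional power. The optimality of unpreconditioned Krylov methods extends to Tikhonov regularization and to non-Hermitian matrices with numerical range in a given convex set.

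*AMS subject classification:* 65F10, 65F08, 65F22, 65F60, 65Y20.

*Key words:* Lavrentiev regularization, shifted linear systems, preconditioning, Lanczos process, Gauss quadrature, lower bound.

## 1 Introduction

This paper studies the cost of solving the family of linear systems

$$\Big(H+\frac1\beta I\Big)x_\beta=g,\qquad H\in\mathbb R^{n\times n},\quad g\in\mathbb R^n,\quad \beta\in\mathcal B\subset(0,B]. \tag{1.1}$$

The matrix $H$ is symmetric, positive semidefinite, and scaled so that $\|H\|\le1$. The vectors $x_\beta$ are the Lavrentiev regularized solutions of $Hx=g$. A good value of $\beta$ is seldom known beforehand, so one often wants $x_\beta$, or the discrepancy

$$\phi(\beta)=\|Hx_\beta-g\|^2=g^T(\beta H+I)^{-2}g,$$

for many values of $\beta$. We write $\lambda=1/\beta$ throughout.

Morigi, Reichel, and Sgallari [11] base their method on a single Lanczos decomposition of $H$. They bound $\phi$ by Gauss-type quadrature rules, following Dahlquist et al. [6]. Krylov subspaces are invariant under shifts, so the same $k$ products with $H$ serve every $\beta$; see also Frommer and Maass [8]. The standard conjugate gradient estimate [9] shows that the Galerkin approximations $\tilde x_\beta$ satisfy

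$$\frac{\|x_\beta-\tilde x_\beta\|}{\beta\|g\|}\le2\rho(\beta)^k,\qquad \rho(\beta)=\frac{\sqrt{1+\beta}-1}{\sqrt{1+\beta}+1}. \tag{1.2}$$

The factor $\rho(\beta)$ is close to one for large $\beta$, and the usual remedy is a preconditioner. Suppose that we know a symmetric positive semidefinite matrix $M$ with

$$(1-\theta)^2M\le H\le(1+\theta)^2M,\qquad 0<\theta<1. \tag{1.3}$$

The conjugate gradient method with preconditioner $M+\lambda I$ satisfies (1.2) with $\rho(\beta)$ replaced by $\theta$. However, its Krylov subspace depends on $\beta$, and each parameter value requires a new run.

Much work has sought a method with both advantages; see the survey by Simoncini and Szyld [15]. Polynomial preconditioners preserve the shift structure, but they consist of products with $H$; see Jegerlehner [10]. Shift-and-invert methods preserve it at the price of accurate inner solves; see Saibaba et al. [14] and van den Eshof and Hochbruck [18]. Soodhalter [16] allows general preconditioners and treats the systems recursively. The closest negative result we know of is due to Soodhalter et al. [17]. They show that, in the framework of subspace recycling, one augmented subspace cannot serve all shifts with fixed storage.

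We consider arbitrary methods. Let $\mathcal C(\theta)$ be the class of all problems $(H,M,g)$, of any order, that satisfy (1.3), $\|H\|\le1$, and $g\ne0$. An *algorithm* is given $M$, $g$, $\theta$, and $\mathcal B$. It may perform any measurable computations and may use random numbers. It learns about $H$ only through $k$ products $Hv$ with adaptively chosen vectors $v$, called *queries*. It must then supply $\tilde x_\beta$ for every $\beta\in\mathcal B$. Define

$$e_k(\mathcal B,\theta)=\inf_{\text{algorithms}}\ \sup_{\mathcal C(\theta)}\ \mathbb E\,\sup_{\beta\in\mathcal B}\frac{\|x_\beta-\tilde x_\beta\|}{\beta\|g\|}.$$

Our main result is that, for a nondegenerate interval $\mathcal B$ with right endpoint $B$,

$$\lim_{k\to\infty}e_k(\mathcal B,\theta)^{1/k}=\rho(B)\qquad\text{for every }0<\theta<1. \tag{1.4}$$

Thus the Lanczos approach of [11] has the optimal convergence factor even when $H$ is known in advance to any fixed number of digits.

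We also determine what a preconditioner gains at a finite tolerance $\delta$. Let $L=\log(1/\delta)$ and $N=L/\log(1/\theta)$, so that a single system costs about $N$ products. For $B\ge1$, $\theta\le1/2$, and $\delta\le\min\{\delta_0,\theta^2,1/B\}$, where $\delta_0$ is an absolute constant, the whole family $0<\beta\le B$ costs

$$L\,N\,\log\big(1+\sqrt B/N\big) \tag{1.5}$$

products, up to absolute constants.

Lower bounds for a single linear system go back to Nemirovsky and Yudin [13], Chou [5], and Nemirovsky [12]. Dereziński et al. [7], building on Chewi et al. [4], treat randomized algorithms, and Chen et al. [3] study the role of the location of the eigenvalues. Such bounds typically rest on the degree of the polynomials that an algorithm can form. Degree alone cannot give (1.4), because each $x_\beta$ separately is approximated to within $O(\theta^k)$ by an expression of degree $k$ in $H$. The obstacle is the number of directions that must be improved at the same time, and we measure it by a volume.

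Two of our tools are borrowed. The model problem is built from the Fock space operators of free probability [19], and the formula for its solution is an instance of subordination; see Biane [2]. The idea of hiding a model problem by adaptive or random rotations comes from [13, 4, 7].

Section 2 proves the volume inequality, and Section 3 transfers it to arbitrary algorithms. Section 4 establishes (1.4) and (1.5). Section 5 treats Gauss quadrature and matrix functions, Section 6 treats Tikhonov regularization and non-Hermitian matrices, and Section 7 discusses the scope of the results.

## 2 A model problem and a volume inequality

Let $\mu$ be a probability measure, and let $\mathcal L=L^2(\mu)$, real or complex. The constant function $1$ is a unit vector in $\mathcal L$. Introduce the Hilbert space

$$\mathcal F=\operatorname{span}\{o\}\oplus\mathcal L\oplus\mathcal L^{\otimes2}\oplus\cdots,$$

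where $o$ is a unit vector. With the convention $f\otimes o=f$, the orthogonal complement of $o$ is $\mathcal X=\mathcal L\otimes\mathcal F$. Define an isometry $S$ on $\mathcal X$ by

$$Sh=1\otimes h,\qquad\text{so that}\qquad S^*(f\otimes c)=\langle f,1\rangle\,(c-\langle c,o\rangle o).$$

We call an orthonormal sequence $q_1,\dots,q_k$ in $\mathcal X$ *admissible* if $q_i\in\mathcal E_{i-1}$ for all $i$, where

$$\mathcal E_i=\mathcal L\otimes\operatorname{span}\{o,q_1,\dots,q_i\}.$$

These spaces have two properties.

**(A)** $\mathcal E_i$ is invariant under $S^*$ and under every bounded operator that acts only on the first factor $\mathcal L$.

**(B)** If $h\in\mathcal E_i$, then the sequence has an admissible extension with $Sh\in\mathcal E_{i+1}$.

For (B), obtain $q_{i+1}$ by orthonormalizing $h$ against $q_1,\dots,q_i$. If $h$ lies in their span, then any admissible extension will do.

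We write $\operatorname{vol}$ for the square root of the Gram determinant of a list of vectors. It does not depend on their order, and it equals the product of the distances from each vector to the span of its predecessors.

**Proposition 2.1.** *Let $r_1,\dots,r_m\in\mathcal L$ satisfy $\theta\|r_j\|<1$, and let $\gamma\in\mathcal L$ satisfy $\langle r_j,\gamma\rangle=1$ for all $j$. Define*

$$y_j=\sum_{l\ge1}(-\theta)^{l-1}r_j^{\otimes l},\qquad\text{so that}\qquad y_j=r_j\otimes(o-\theta y_j). \tag{2.1}$$

*For every admissible sequence $q_1,\dots,q_k$, the distances*

$$\Delta_j=\operatorname{dist}\big(y_j,\ \mathcal E_k+\operatorname{span}\{y_1,\dots,y_{j-1}\}\big)$$

*satisfy*

$$\prod_{j=1}^m\Delta_j\ \ge\ \Big(\prod_{j=1}^m\theta\|r_j\|\Big)\operatorname{vol}(r_1,\dots,r_m)\Big(1+\frac{\|\gamma\|^2}{\theta^2}\Big)^{-k/2}. \tag{2.2}$$

*Proof.* We evaluate $V=\operatorname{vol}(y_1,\dots,y_m,q_1,\dots,q_k)$ in two orders. Let

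$$w_i=q_i+\theta^{-1}\gamma\otimes q_i .$$

The vector $\gamma\otimes q_i$ is orthogonal to $\mathcal E_{i-1}$, which contains $q_1,\dots,q_i$. Hence $w_i$ is orthogonal to $q_1,\dots,q_{i-1}$, and

$$\langle q_i,w_i\rangle=1,\qquad\|w_i\|^2=1+\|\gamma\|^2/\theta^2 .$$

Moreover, (2.1) gives

$$\langle y_j,w_i\rangle=\langle y_j,q_i\rangle-\langle r_j,\gamma\rangle\langle y_j,q_i\rangle=0,\qquad 1\le j\le m.$$

The distance from $q_i$ to $\operatorname{span}\{y_1,\dots,y_m,q_1,\dots,q_{i-1}\}$ is therefore at least $1/\|w_i\|$. Orthogonal projection onto $\mathcal E_0$ maps $y_j$ to $r_j$ and does not increase volumes. It follows that

$$V\ge\operatorname{vol}(r_1,\dots,r_m)\,(1+\|\gamma\|^2/\theta^2)^{-k/2}.$$

Now let $\mathcal Q_j=\operatorname{span}\{q_1,\dots,q_k,y_1,\dots,y_{j-1}\}$. Taking the $q_i$ first shows that $V=\prod_j\operatorname{dist}(y_j,\mathcal Q_j)$. By (2.1), the space in the definition of $\Delta_j$ is contained in $\mathcal L\otimes(\operatorname{span}\{o\}\oplus\mathcal Q_j)$. Thus $\Delta_j\ge\theta\|r_j\|\operatorname{dist}(y_j,\mathcal Q_j)$, and (2.2) follows. □

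The proposition shows that one application of $S$ can gain a factor of about $\theta/\|\gamma\|$, and that this gain is shared among all $m$ vectors.

We now choose a model whose Lavrentiev solutions have the form (2.1). Let $\mu$ be the distribution of $t=\sin^2(\psi/2)$ for $\psi$ uniform on $(-\pi,\pi)$, and take $\mathcal L$ real. Let $\sigma=(1+\theta)^{-2}$, and let $\mathbf M$ be multiplication by $\sigma t$ on the first factor of $\mathcal X$. Put

$$\mathbf H=\mathbf M^{1/2}(I+\theta S)(I+\theta S^*)\mathbf M^{1/2},\qquad \mathbf g=\mathbf M^{1/2}(1\otimes o). \tag{2.3}$$

Then (1.3) holds, $\|\mathbf H\|\le1$, and $\|\mathbf g\|^2=\sigma/2$. Properties (A) and (B) give

$$v\in\mathcal E_i\quad\Longrightarrow\quad \mathbf Hv\in\mathcal E_{i+1}\ \text{ for some admissible extension.} \tag{2.4}$$

For $0<s<1$ define

$$\omega=\frac{(1-s)^2}{4s},\qquad r=\frac{t}{t+\omega}=\frac{4st}{|1-se^{i\psi}|^2},\qquad \alpha=1-\theta^2\langle r,1\rangle. \tag{2.5}$$

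The Poisson kernel has mean one, and therefore $\langle r,1\rangle=2s/(1+s)$. In particular, $s\le\|r\|<1$. Let $y=r\otimes c$ with $c=o-\theta y$, as in (2.1), and set

$$\mathbf x=\alpha^{-1}\big((\sigma t)^{-1/2}r\big)\otimes c,\qquad\lambda=\sigma\alpha\omega .$$

We have $\mathbf M^{1/2}\mathbf x=y/\alpha$ and $(I+\theta S^*)y=\alpha y$. Since $\omega r/t=1-r$, we obtain

$$\mathbf H\mathbf x=\mathbf M^{1/2}(r\otimes c+\theta\,1\otimes y),\qquad \lambda\mathbf x=\mathbf M^{1/2}\big((1-r)\otimes c\big).$$

The sum of these two vectors is $\mathbf g$. Hence $\mathbf x$ is the Lavrentiev solution for

$$\beta=\frac{4s}{\sigma\alpha(1-s)^2}. \tag{2.6}$$

This formula defines an increasing bijection $s\mapsto\beta$ of $(0,1)$ onto $(0,\infty)$. It can be written as $s=\rho(\sigma\alpha\beta)$. Because $\alpha\ge1-\theta^2$, we have

$$\sigma\alpha\ge\frac{1-\theta}{1+\theta},\qquad s\ge\rho\Big(\frac{1-\theta}{1+\theta}\,\beta\Big). \tag{2.7}$$

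**Proposition 2.2.** *Let $\beta_1,\dots,\beta_m$ be distinct positive numbers, and let $s_j,\omega_j,\alpha_j,r_j,y_j,\mathbf x_j$ be the associated quantities. Define*

$$c_0=\frac\theta4\Bigg(\prod_{j=1}^ms_j(1-s_j)^3\prod_{i<j}\frac{|s_i-s_j|}{1-s_is_j}\Bigg)^{1/m},\qquad \Xi=\frac{\theta\,s_1\cdots s_m}{\sqrt3}.$$

*Then, for every admissible sequence of length $k$,*

$$\prod_{j=1}^m\sqrt2\,\omega_j\Delta_j\ge c_0^m\,\Xi^k,\qquad\quad \max_j\frac{\operatorname{dist}(\mathbf x_j,\mathcal E_k)}{\beta_j\|\mathbf g\|}\ge c_0\,\Xi^{k/m}. \tag{2.8}$$

*Proof.* Let $F$ be analytic on the closed unit disk and real on the real axis, with $|F(\zeta)|\le|1-\zeta|$ on the unit circle. The function

$$\gamma_F=\cot(\psi/2)\operatorname{Im}F(e^{i\psi})$$

is even in $\psi$, so it is a function of $t$. It is bounded by $2|\cos(\psi/2)|$, and hence $\|\gamma_F\|\le\sqrt2$. On the unit circle, $t\gamma_F$ is the real part of the analytic function $(1-\zeta^2)(F(\zeta)-F(0))/(4\zeta)$. The Poisson formula and (2.5) now give

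$$\langle r_j,\gamma_F\rangle=F(s_j)-F(0).$$

Let $b_j(\zeta)=\prod_{i\le j}(s_i-\zeta)/(1-s_i\zeta)$. For $F=(1-\zeta)b_m$, the function $\gamma=-\gamma_F/(s_1\cdots s_m)$ satisfies $\langle r_j,\gamma\rangle=1$ for all $j$, and

$$1+\|\gamma\|^2/\theta^2\le\Xi^{-2}.$$

For $F=\zeta(1-\zeta)b_{j-1}$, the function $\gamma_F$ is orthogonal to $r_1,\dots,r_{j-1}$. Therefore

$$\operatorname{dist}(r_j,\operatorname{span}\{r_1,\dots,r_{j-1}\})\ge s_j(1-s_j)\,|b_{j-1}(s_j)|/\sqrt2 .$$

Substitute these bounds into (2.2) and use $\omega_j\|r_j\|\ge(1-s_j)^2/4$. This proves the first inequality in (2.8).

The operator $\mathbf M^{1/2}$ leaves $\mathcal E_k$ invariant and has norm at most $\sqrt\sigma$. Hence

$$\frac{\operatorname{dist}(\mathbf x_j,\mathcal E_k)}{\beta_j\|\mathbf g\|}\ge\frac{\Delta_j}{\sqrt\sigma\,\alpha_j\beta_j\|\mathbf g\|}=\sqrt2\,\omega_j\Delta_j ,$$

and the second inequality follows from the first. □

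## 3 Reduction of arbitrary algorithms to the model problem

An algorithm need not choose its queries in the spaces $\mathcal E_i$. This section shows that it gains nothing by leaving them. We fix $\beta_1,\dots,\beta_m$ and call the $m$ vectors $\tilde x_{\beta_j}$ the *outputs*.

When the first factor of a tensor product has finite dimension $P$, we fix an orthonormal basis in it. A vector of the product is then a list of $P$ vectors of the second factor, which we call its *rows*.

We begin with deterministic algorithms. The measure $\mu$ enters (2.6) and the proof of (2.8) only through $O(m^2)$ integrals. These are the integrals of $t$, $r_j$, $r_j\gamma_F$, and $\gamma_F^2$ for the $m+1$ functions $F$ used there. By Carathéodory's theorem, some probability measure with $P=O(m^2)$ atoms in $(0,1]$ gives them the same values. The next lemma refers to the model built from this measure, for which (2.8) remains valid.

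**Lemma 3.1.** *For every deterministic algorithm with $k$ products there are a problem in $\mathcal C(\theta)$ of order $O(m^4(k+m))$, a contraction $T$ into $\mathcal X$, and an admissible sequence such that*

$$\|g\|=\|\mathbf g\|,\qquad TM=\mathbf MT,\qquad Tx_{\beta_j}=\mathbf x_j\quad(1\le j\le m),$$

*and $T$ maps all queries and outputs into $\mathcal E_k$.*

*Proof.* Extend (2.3) to $\mathcal L\otimes(\mathcal F\oplus\ell^2)$ by setting $S=0$ on $\mathcal L\otimes\ell^2$. Let $d=2P(k+m)+1$. Run the algorithm in $\mathcal L\otimes\mathbb R^d$, with $M$ equal to multiplication by $\sigma t$ and $g=\sqrt{\sigma t}\otimes e_1$.

During the run we build an isometry $U:\mathbb R^d\to\mathcal F\oplus\ell^2$, starting from $Ue_1=o$. Let $Y$ be the range of the part defined so far, and write $\hat U=I\otimes U$. A query $v$ is handled in two steps.

1. Extend $U$ to the rows of $v$, sending new directions to unit vectors of $\ell^2$ orthogonal to $Y$.
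2. Extend $U$, using unused directions of $\mathbb R^d$, so that $Y$ contains the rows of $\mathbf H\hat Uv$. Return $\hat U^*\mathbf H\hat Uv$.

At the end, apply the first step to the outputs. Then extend $U$ as in the second step so that $Y$ contains the rows of all $\mathbf x_j$. Send any remaining directions into $\ell^2$.

The matrix $H=\hat U^*\mathbf H\hat U$ agrees with all answers given, and $(H,M,g)\in\mathcal C(\theta)$. Since $\mathbf x_j$ lies in the range of $\hat U$, we have $\hat Ux_{\beta_j}=\mathbf x_j$. Let $T$ be $\hat U$ followed by the orthogonal projection onto $\mathcal X$.

We claim that after $i$ products the projection of $Y$ onto $\mathcal F$ lies in $\operatorname{span}\{o,q_1,\dots,q_i\}$ for some admissible sequence. The first step does not change this projection, so the next query satisfies $Tv\in\mathcal E_i$. By (2.4), the claim holds with $i+1$ after the second step. The outputs undergo only the first step, and so they are mapped into $\mathcal E_k$. □

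For randomized algorithms the problem must be chosen before the run. We return to the original measure $\mu$. Let $\mathcal L_p$ be increasing finite-dimensional subspaces of $\mathcal L$ that contain $1$ and have dense union. Put

$$\mathcal F_p=\operatorname{span}\{o\}\oplus\mathcal L_p\oplus\dots\oplus\mathcal L_p^{\otimes p},\qquad\mathcal X_p=\mathcal L_p\otimes\mathcal F_p .$$

Let $M_p$ and $S_p$ be the compressions of $\mathbf M$ and $S$ to $\mathcal X_p$, and define $H_p$ and $g_p$ from them as in (2.3).

The operators $M_p$, $S_p$, and $S_p^*$, extended by zero, converge strongly as $p\to\infty$. The same is then true of $M_p^{1/2}$, $H_p$, and the resolvents of $H_p$. Hence $g_p\to\mathbf g$, and the solutions $x_{j,p}$ for the parameters $\beta_j$ converge to $\mathbf x_j$.

The space $\mathcal E_i$ contains only tensors of order at most $i+1$. For $i<p$, the operators $S_p$ and $S_p^*$ therefore agree with $S$ and $S^*$ on $\mathcal E_i\cap\mathcal X_p$. Thus (2.4) holds there with $H_p$ in place of $\mathbf H$.

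Let $U$ be Haar distributed among the orthogonal maps of $\mathcal F_p\otimes\mathbb R^d$ that fix $o\otimes e_1$. With $\hat U=I\otimes U$ acting on $\mathcal L_p\otimes\mathcal F_p\otimes\mathbb R^d$, define

$$H=\hat U^*(H_p\otimes I)\hat U,\qquad M=M_p\otimes I,\qquad g=g_p\otimes e_1. \tag{3.1}$$

The map $\hat U$ commutes with $M$ and fixes $g$. Hence this problem belongs to $\mathcal C(\theta)$. The data $M$ and $g$ do not depend on $U$.

**Lemma 3.2.** *Let $p\ge k$ and $d>D=(k+m)\dim\mathcal X_p$. Apply any algorithm with $k$ products to (3.1). On a suitable probability space there are a random contraction $T$ into $\mathcal X_p$, a random admissible sequence, and a random number $\chi\in[0,1]$ such that $Tx_{\beta_j}=\chi x_{j,p}$, all outputs are mapped into $\mathcal E_k$, and $\mathbb E\chi\ge1-D/d$.*

*Proof.* Condition on the random numbers of the algorithm. We reveal $U$ gradually. At each stage $U$ is known on a subspace, whose image we denote by $Y$. By invariance of Haar measure, $U$ is conditionally a uniformly distributed isometry from the complement of that subspace onto $Y^\perp$.

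For a query or an output $v$, reveal $U$ on the rows of $v$, one at a time. A row outside the known subspace enlarges $Y$ by a uniformly distributed direction in $Y^\perp$. We generate this direction by projecting a new standard Gaussian vector onto $Y^\perp$. Thus $Y$ is replaced by the span of $Y$ and that Gaussian vector.

For a query, next reveal $U^*$ on the rows of $(H_p\otimes I)\hat Uv$. This adds these rows to $Y$ and determines $Hv$.

At most $(k+m)\dim\mathcal L_p$ Gaussian vectors are needed, and we draw that many independently in advance. Each consists of $\dim\mathcal F_p$ vectors in $\mathbb R^d$. Let $\mathcal J\subset\mathbb R^d$ be the span of all these vectors. It has dimension at most $D$ and a rotation invariant distribution. Hence $\chi=\operatorname{dist}(e_1,\mathcal J)$ satisfies

$$\mathbb E\chi\ge\mathbb E\chi^2\ge1-D/d.$$

Choose a unit vector $f\perp\mathcal J$ with $f^*e_1=\chi$, and let $T=(I\otimes f^*)\hat U$. Then $TH=H_pT$ and $Tg=\chi g_p$. It follows that $Tx_{\beta_j}=\chi x_{j,p}$.

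The map $I\otimes f^*$ annihilates all the Gaussian vectors, so revealing $U$ on the rows of $v$ does not change $(I\otimes f^*)Y$. The induction in the proof of Lemma 3.1 now shows that $(I\otimes f^*)Y\subset\operatorname{span}\{o,q_1,\dots,q_i\}$ after $i$ products. Consequently $T$ maps the outputs into $\mathcal E_k$. □

## 4 The cost of computing regularized solutions

We first consider finitely many parameter values, all known in advance.

**Theorem 4.1.** *Let $0<\theta<1$, and let $\mathcal B=\{\beta_1,\dots,\beta_m\}$ have largest element $B$. With $c_0>0$ and $\Xi$ from Proposition 2.2, we have for all $k$*

$$c_0\,\Xi^{k/m}\le e_k(\mathcal B,\theta)\le2\min\big\{\theta^{\lfloor k/m\rfloor},\ \rho(B)^k\big\}, \tag{4.1}$$

*and*

$$\Xi\ge\frac{\theta}{\sqrt3}\prod_{j=1}^m\rho\Big(\frac{1-\theta}{1+\theta}\,\beta_j\Big).$$

*Proof.* The upper bounds are attained by $m$ separate preconditioned runs and by one Lanczos run. In the situation of Lemma 3.2,

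$$\|x_{\beta_j}-\tilde x_{\beta_j}\|\ge\chi\operatorname{dist}(x_{j,p},\mathcal E_k)\ge\chi\big(\operatorname{dist}(\mathbf x_j,\mathcal E_k)-\|\mathbf x_j-x_{j,p}\|\big).$$

Apply (2.8), which holds for every admissible sequence, and take expectations. The worst-case expected error is at least its average over $U$. Letting first $d\to\infty$ and then $p\to\infty$ gives the lower bound. The estimate of $\Xi$ follows from (2.7). □

The quality $\theta$ of the preconditioner thus enters the lower bound through the power $\theta^{k/m}$, just as it does when the systems are solved separately. This benefit disappears as $m$ grows.

**Theorem 4.2.** *Let $0<\theta<1$, and let $B$ be an accumulation point of $\mathcal B\subset(0,B]$. Then*

$$\lim_{k\to\infty}e_k(\mathcal B,\theta)^{1/k}=\rho(B).$$

*Proof.* The upper bound is (1.2). Let $0<\theta'\le\theta$ and $0<B'<B$. Then $\mathcal C(\theta')\subset\mathcal C(\theta)$, and for each $m$ the set $\mathcal B$ contains $m$ points larger than $B'$. By Theorem 4.1,

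$$\liminf_{k\to\infty}e_k(\mathcal B,\theta)^{1/k}\ge\Big(\frac{\theta'}{\sqrt3}\Big)^{1/m}\rho\Big(\frac{1-\theta'}{1+\theta'}\,B'\Big).$$

Let $m\to\infty$, and then let $\theta'\to0$ and $B'\to B$. □

The explicit form of $c_0$ allows us to treat finite tolerances as well.

**Theorem 4.3.** *There are absolute constants $c,C,\delta_0>0$ with the following property. Let $B\ge1$, $0<\theta\le1/2$, and $0<\delta\le\min\{\delta_0,\theta^2,1/B\}$. Put $L=\log(1/\delta)$ and $N=L/\log(1/\theta)$. Then the smallest $k$ with $e_k((0,B],\theta)\le\delta$ satisfies*

$$c\,LN\log\Big(1+\frac{\sqrt B}N\Big)\le k\le C\,LN\log\Big(1+\frac{\sqrt B}N\Big).$$

*The upper bound is attained by a deterministic algorithm.*

*Proof.* Write $z=\sqrt B/N$, and note that $2\le N\le L/\log2$.

*Upper bound.* For $\beta\ge1$ we have

$$\log(1/\rho(\beta))=2\operatorname{arsinh}(\beta^{-1/2})\ge\beta^{-1/2}.$$

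If $z\le1$, then $O(L\sqrt B)=O(LN\log(1+z))$ Lanczos steps suffice. If $z>1$, use $O(LN)$ Lanczos steps for $\beta\le N^2$, and cover $[N^2,B]$ by $O(\log(1+z))$ intervals $[\beta_0,2\beta_0]$.

On one such interval, let $R=(I+\beta_0H)^{-1}$ and $\tau=\beta_0/\beta\in[1/2,1]$. Then $\|R\|\le1$ and

$$\frac{x_\beta}{\beta}=\sum_{i\ge1}\tau(1-\tau)^{i-1}R^ig .$$

Truncation after $l=\lceil\log_2(2/\delta)\rceil$ terms causes an error of at most $\delta\|g\|/2$. Starting from $v_0=g$, compute $v_1,\dots,v_l$ with

$$\|v_i-Rv_{i-1}\|\le\frac{\delta}{4l}\,\|v_{i-1}\|.$$

Each vector requires $O(N)$ preconditioned conjugate gradient steps. By induction,

$$\|v_i-R^ig\|\le\big((1+\delta/(4l))^i-1\big)\|g\|\le\delta\|g\|/2.$$

The coefficients of the series are nonnegative and sum to one. Hence $O(LN)$ products suffice for the whole interval.

*Lower bound.* We use the variable $u=(1-s)/(1+s)$. By (2.6) and (2.7), $\beta\le3(u^{-2}-1)$. Thus $\beta\le B$ whenever $u\ge u_*=(1+B/3)^{-1/2}$. Define

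$$u_1=1.1\max\{u_*,1/N\},\qquad\Lambda=\log\frac{u_1}{u_*},\qquad h=\frac{25}L,\qquad m=1+\Big\lfloor\frac{\Lambda}{30h}\Big\rfloor,$$

and let $u_j=u_1e^{-(j-1)h}$ for $1\le j\le m$. We may assume that $L\ge25$. Then $u_1\le0.953$ and $\Lambda\le\log1.1+\frac12\log B\le L$. It follows that

$$u_j\ge u_*,\qquad s_j\ge\frac1{42},\qquad 1-s_j\ge u_j\ge\frac{e^{-L/30}}N .$$

We also have $|s_i-s_j|/(1-s_is_j)=\tanh(|i-j|h/2)$, and

$$\sum_{l\ge1}\log\coth\frac{lh}2\le\frac1h\int_0^\infty\log\coth\frac x2\,dx=\frac{\pi^2}{4h}\le\frac L{10}.$$

Together with $\theta\ge e^{-L/2}$, these bounds give

$$c_0\ge\frac{e^{-0.7L}}{168N^3}\ge e^{-0.8L},$$

provided that $\delta_0$ is small enough.

Next, $\log(1/s_j)\le4u_j$, because $u_j\le0.953$. Moreover, $\sum_ju_j\le2u_1/h$. Therefore

$$\log\frac1\Xi\le\frac{2L}N+\frac{8u_1}h\le3Lu_1 .$$

If $e_k((0,B],\theta)\le e^{-L}$, then (4.1) yields $(k/m)\log(1/\Xi)\ge L/5$. Since $m\ge\Lambda L/750$, we obtain

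$$k\ge\frac m{15u_1}\ge\frac{L\Lambda}{11250\,u_1}.$$

Finally, $\Lambda\ge\log1.1+\max\{0,\log(z/\sqrt3)\}$ and $1/u_1\ge\frac12N\min\{1,z\}$. The product of these two bounds is at least an absolute constant times $N\log(1+z)$. □

**Remark 4.1.** The Lanczos bound (1.2) corresponds to about $L\sqrt B$ products. Theorem 4.3 shows that the best possible use of a preconditioner reduces this number by a factor of order $z/\log(1+z)$. The saving is substantial precisely when $\sqrt B$ is much larger than $N$. For $\sqrt B\ge N$ and fixed $\theta$, the factor $\log^2(1/\delta)$ that arises from nested iterations cannot be avoided.

## 5 Gauss quadrature and matrix functions

We next show that the Gauss rule used in [11] for the discrepancy has the optimal convergence factor. The argument also covers functions

$$f(t)=\int_{1/B}^\infty\frac{\nu(\lambda)}{t+\lambda}\,d\lambda, \tag{5.1}$$

where $\nu$ is positive and continuous on $(1/B,\infty)$ and $f(0)<\infty$. An example is $f(t)=(t+1/B)^{-a}$ with $0<a<1$.

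**Theorem 5.1.** *Let $0<\theta<1$ and $0<B_0<B$. Consider deterministic algorithms that use $k$ products to approximate either*

*(a) the function $\phi$, uniformly on $[B_0,B]$, or*

*(b) the number $g^Tf(H)g$, with $f$ given by (5.1).*

*In each case, the smallest worst-case error $d_k$ over $\mathcal C(\theta)$, relative to $\|g\|^2$, satisfies*

$$\lim_{k\to\infty}d_k^{1/k}=\rho(B)^2 .$$

*The $k$-point Gauss rule from the unpreconditioned Lanczos process attains this factor.*

*Proof.* The Gauss rule is exact for polynomials of degree $2k-1$. Its nodes lie in $[0,1]$, and its weights are positive with sum $\|g\|^2$. Its error is therefore at most $2\|g\|^2$ times the error of best uniform approximation of that degree on $[0,1]$. The integrands are analytic inside the ellipse with foci $0$ and $1$ that passes through $-1/B$. They are uniformly bounded on each smaller confocal ellipse. Bernstein's theorem gives $\limsup d_k^{1/k}\le\rho(B)^2$.

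For the lower bound, fix $0<\eta<\rho(B)$. As in the proof of Theorem 4.2, choose $\theta'<\theta$, $m\ge2$, and distinct $\beta_1,\dots,\beta_m\in(B_0,B)$ so that the model with parameter $\theta'$ has $\Xi^{1/(m-1)}\ge\eta$. Below, $c$ denotes positive constants that are independent of $k$ and of the algorithm.

Take the problem in $\mathcal C(\theta')$ supplied by Lemma 3.1, with no output vectors. Since $\Delta_1\le\|y_1\|$, the first inequality in (2.8) shows that $\Delta_j\ge c\eta^k$ for some $j\ge2$.

Let $\mathcal Q$ be the span of the queries and of $x_{\beta_1}$. The contraction $T$ maps $M^{1/2}\mathcal Q$ into $\mathcal E_k+\operatorname{span}\{y_1\}$, and it maps $M^{1/2}x_{\beta_j}$ to $y_j/\alpha_j$. Hence there is a unit vector $v\perp M^{1/2}\mathcal Q$ with $v^TM^{1/2}x_{\beta_j}\ge c\eta^k$. Put

$$w=M^{1/2}v,\qquad \xi(\lambda)=w^T(H+\lambda I)^{-1}g .$$

Then $\xi(\lambda_1)=0$ and $\xi(\lambda_j)\ge c\eta^k$.

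Let $\tau=(1-\theta')^2-(1-\theta)^2$ and $\hat H=H-\tau ww^T$. Since $ww^T\le M$, the problem $(\hat H,M,g)$ belongs to $\mathcal C(\theta)$. The matrices $H$ and $\hat H$ agree on all queries, so the algorithm returns the same result for both. By the Sherman–Morrison formula,

$$G(\lambda):=g^T(\hat H+\lambda I)^{-1}g-g^T(H+\lambda I)^{-1}g=\frac{\tau\,\xi(\lambda)^2}{1-\tau w^T(H+\lambda I)^{-1}w}.$$

The denominator lies in $(0,1]$, because $\hat H+\lambda I$ is positive definite. Thus $G\ge\tau\xi^2$ and $G(\lambda_1)=0$.

In case (a), the two discrepancy functions differ by $-\lambda^2G'(\lambda)$. By the mean value theorem, this difference has modulus at least $c\eta^{2k}$ at some point between $\lambda_1$ and $\lambda_j$.

In case (b), the two values differ by $\int G\nu\,d\lambda\ge c\int_J\xi^2\,d\lambda$. Here $J$ is the smallest interval that contains $\lambda_1,\dots,\lambda_m$. Let $\xi_*=\max_J|\xi|\ge c\eta^k$. The function $\xi$ is analytic for $\operatorname{Re}\lambda>0$ and bounded there by $1/\operatorname{Re}\lambda$. By Bernstein's theorem, it is within $\xi_*/4$ on $J$ of a polynomial of degree $O(k)$. Markov's inequality bounds the derivative of this polynomial by $O(k^2)\xi_*$. Hence $|\xi|\ge\xi_*/4$ on a subinterval of length at least $c/k^2$, and the two values differ by at least $c\eta^{2k}/k^2$.

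In either case the algorithm errs by at least half the difference on one of the two problems. Since $\|g\|\le1$ and $\eta<\rho(B)$ was arbitrary, the theorem follows. □

**Corollary 5.2.** *Let $f$ be given by (5.1). No deterministic algorithm approximates $f(H)g$ on $\mathcal C(\theta)$, relative to $\|g\|$, with a worst-case convergence factor below $\rho(B)^2$. Polynomial approximation, without a preconditioner, achieves the factor $\rho(B)$.*

*Proof.* The inner product of $g$ with an approximation of $f(H)g$ approximates $g^Tf(H)g$, so Theorem 5.1 applies. The second statement is Bernstein's theorem. □

## 6 Tikhonov regularization and non-Hermitian matrices

The proof of Lemma 3.2 uses the form of $H_p$ only through (2.4). It therefore applies to any matrices built from $S_p$, $S_p^*$, and operators on the first factor, as long as each product involves $S_p$ at most once. A product that does not involve $S_p$ requires no extension of the admissible sequence and only increases $D$. The proof also works over $\mathbb C$, with $U$ unitary.

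In this section the error is the largest Euclidean error over the parameter interval, divided by $\|g\|$. The *optimal factor* is the limit of the $k$th root of its smallest worst-case expectation. Randomized algorithms are allowed.

**Theorem 6.1.** *Let $0<\theta<1$ and $0<B_0<B$. Consider real square matrices $A=A_0(I+E)$ with $\|A\|\le1$ and $\|E\|\le\theta$, where $A_0$ is known. An algorithm uses $k$ products with $A$ and $k$ products with $A^T$ to approximate the Tikhonov solutions*

$$A^T\big(AA^T+\beta^{-1}I\big)^{-1}g,\qquad B_0\le\beta\le B .$$

*The optimal factor is $\rho(B)$.*

*Proof.* The Lanczos process for $AA^T$ attains this factor by (1.2). The vectors $A^T\tilde x_\beta$ are linear combinations of products already computed.

For the lower bound, take $\mathbf A_0=\mathbf M^{1/2}$ and $\mathbf A=\mathbf M^{1/2}(I+\theta S)$. Then $\mathbf A\mathbf A^*=\mathbf H$, and the Tikhonov solution for $\beta_j$ is $\mathbf A^*\mathbf x_j=y_j$. Products with $\mathbf A^*$ leave $\mathcal E_i$ invariant, and products with $\mathbf A$ satisfy (2.4). The first inequality in (2.8) gives $\max_j\operatorname{dist}(y_j,\mathcal E_k)\ge c\,\Xi^{k/m}$, with $c>0$ independent of $k$. Now argue as in the proofs of Theorems 4.1 and 4.2. □

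For the last theorem, let $\Omega\subset\mathbb C$ be compact and convex with nonempty interior. Let $\Phi$ map its exterior conformally onto the exterior of the unit disk, with $\Phi(\infty)=\infty$.

**Theorem 6.2.** *Let $\theta>0$, and let $J$ be a nondegenerate compact real interval with $(-J)\cap\Omega=\emptyset$. Consider complex matrices $A$ with numerical range in $\Omega$, for which a matrix $M$ with $\|A-M\|\le\theta$ is known. An algorithm uses $k$ products, each with $A$ or with $A^*$, to approximate $(A+\lambda I)^{-1}g$ for all $\lambda\in J$. The optimal factor is*

$$\max_{\lambda\in J}\frac1{|\Phi(-\lambda)|},$$

*and it is attained by a Krylov method that uses neither $M$ nor $A^*$.*

*Proof.* The Faber polynomials $F_k$ of $\Omega$ satisfy $|F_k|^{1/k}\to|\Phi|$ locally uniformly outside $\Omega$. Beckermann [1] proved that $\|F_k(A)\|\le2$ when the numerical range of $A$ lies in $\Omega$. For large $k$, the vectors

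$$(A+\lambda I)^{-1}\big(I-F_k(A)/F_k(-\lambda)\big)g,\qquad\lambda\in J,$$

are well defined and lie in $\operatorname{span}\{g,Ag,\dots,A^{k-1}g\}$. They attain the stated factor.

For the lower bound, obtain $\Omega'$ by shrinking $\Omega$ about an interior point, and let $\Phi'$ be its exterior map. Choose $0<\theta'\le\theta$ so that the closed $\theta'$-neighborhood of $\Omega'$ lies in $\Omega$. Let $\mu$ be normalized arc length on $\partial\Omega'$. Let $\mathbf M$ be multiplication by $z$ on the first factor, and put

$$\mathbf A=\mathbf M+\theta'S,\qquad\mathbf g=1\otimes o.$$

The finite sections of $\mathbf A$ and $\mathbf M$ satisfy the hypotheses of the theorem. The resolvents of the sections of $\mathbf A$ at the points of $-J$ are uniformly bounded, so the corresponding solutions converge.

Let $\lambda_1,\dots,\lambda_m\in J$ be distinct. The functions $r_j=1/(z+\lambda_j)$ are linearly independent and satisfy $\theta'\|r_j\|<1$. By (2.1), with $\theta'$ in place of $\theta$, we have $(\mathbf A+\lambda_jI)y_j=\mathbf g$.

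Put $s(z)=1/\Phi'(z)$ and $s_j=s(-\lambda_j)$, and define

$$F(z)=\prod_{j=1}^m\frac{s_j-s(z)}{s_j\,(1-\bar s_js(z))}.$$

Then $F(\infty)=1$ and $F(-\lambda_j)=0$, and $|F|=1/|s_1\cdots s_m|$ on $\partial\Omega'$. Cauchy's formula for the exterior domain gives

$$1=-\frac1{2\pi i}\oint_{\partial\Omega'}(1-F(z))\,r_j(z)\,dz,\qquad1\le j\le m.$$

Hence there is a function $\gamma$ with $\langle r_j,\gamma\rangle=1$ for all $j$ and

$$\|\gamma\|\le\frac{\operatorname{length}(\partial\Omega')}{\pi\,|s_1\cdots s_m|}.$$

Proposition 2.1 and Lemma 3.2 show that the lower limit of the $k$th root of the minimal error is at least $(c\,|s_1\cdots s_m|)^{1/m}$, where $c>0$ does not depend on $m$. Take the $\lambda_j$ close to a point of $J$ at which $1/|\Phi(-\lambda)|$ is maximal, and let $m\to\infty$. Finally let $\Omega'$ increase to $\Omega$. The map $\Phi'$ is $\Phi$ composed with a dilation that tends to the identity, so the stated factor follows. □

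## 7 Conclusion and discussion

For an interval of regularization parameters, the unpreconditioned Lanczos process has the best worst-case convergence factor, whatever fixed relative accuracy the preconditioner is guaranteed to have. At finite tolerances in the range of Theorem 4.3, a simple combination is optimal up to a constant factor: the Lanczos process for small $\beta$, and nested preconditioned solves for large $\beta$.

These are worst-case statements about the whole family of solutions. They do not exclude savings when only one adaptively determined parameter value is needed, or when more is known about $H-M$, such as that it has low rank. The hard problems for deterministic algorithms in Lemma 3.1 have order polynomial in $k$ and $m$. Those used for randomized algorithms are much larger.

Two questions remain open. We have not proved Theorem 5.1 for randomized algorithms. We also do not know whether the factor two between the exponents in Corollary 5.2 reflects a real benefit of preconditioning.
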